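\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Tt}{\mathcal T}

\title{Optimal Monte Carlo rate for backward stochastic differential equations
driven by a marked point process with $L^p$ data, $1<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the cost of computing the initial value of a non-Markovian backward
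equation driven by a marked point process with finite, continuous hazard
functions. The generator is Lipschitz and of integral form, and the data belong
to an exponentially weighted $L^p$ space, $1<p<2$. If the weight is large enough,
which is no restriction when the compensator is bounded, an adaptive scheme
using $n$ evaluations on average has error $O(n^{-(1-1/p)})$. This is the optimal
rate for a plain expectation. Non-adaptive schemes cannot attain it, and for
$p=2$ no scheme can. As an application, we obtain the same rate for the optimal
cost of a control problem with finitely many actions.
\end{abstract}

\section{Introduction}

Let $\mu$ be the counting measure of a non-explosive marked point process on
$[0,T]\times K$, with compensator $\nu(dt,dx)=dA_t\,\phi_t(dx)$. This paper is
about the computation of the initial value $Y_0$ of the backward stochastic
differential equation (BSDE)
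\begin{equation}\label{bsde}
Y_t+\int_t^T\!\!\int_K Z(s,x)\,\mu(ds,dx)
=\xi+\int_t^T\!\!\int_K f(s,x,Y_{s-},Z_s(\cdot))\,\nu(ds,dx).
\end{equation}
The final condition $\xi$ and the generator $f$ may depend on the whole past of
the process, and this dependence is only assumed to be measurable.

Nonlinear BSDEs go back to Pardoux and Peng \cite{PP} in the Brownian case. For
\eqref{bsde} with a Lipschitz generator, the $L^2$ theory is due to Confortola
and Fuhrman \cite{CF}, and the $L^1$ theory to Confortola, Fuhrman and Jacod
\cite{CFJ}. Confortola \cite{C} solves the equation for $p>1$ when
\begin{equation}\label{norm}
\Nn_{p,\beta}=\Big(\E\Big[e^{\beta A_T}|\xi|^p+\int_0^T\!\!\int_K
e^{\beta A_t}|f(t,x,0,0)|^p\,\nu(dt,dx)\Big]\Big)^{1/p}
\end{equation}
is finite for a large enough $\beta$. Both \cite{CFJ} and \cite{C} reduce
\eqref{bsde} to ordinary differential equations and suggest a numerical use of
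this reduction. There is, however, one differential equation for each history
of the process, so a continuum of them remains after the number of jumps has
been truncated. We ask how many evaluations of the data are needed when only
the finiteness of \eqref{norm} is known.

Put $q=p/(p-1)$. For the generator $f=Z(s,x)$ one has $Y_0=\E\xi$, and for
$1<p\le2$ the smallest worst-case error attainable with $n$ evaluations is of
order $n^{-1/q}$ (see \cite{vBE,N}). For a nonlinear generator, $Y_0$ is an
infinitely nested expectation. Such quantities are usually computed by the
multilevel method of Heinrich \cite{He1} and Giles \cite{G}, or by its randomized
form \cite{RG,BG}. Multilevel Picard schemes \cite{EHJK,HJKN} reach the error
$n^{-1/2+\epsilon}$ for a class of Brownian BSDEs, and a polynomial rate for
Bellman equations \cite{BJKK}. For a fixed number of Lipschitz nestings and
square integrable data, Syed and Wang \cite[Theorem 2.4 and Corollary 2.5]{SW}
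construct an unbiased estimator with a moment of order $2-\epsilon$, and deduce
the rate $n^{-1/2+\epsilon}$. In \cite[Section 3]{X}, samples with a moment of
order $p\le2$ are turned into an unbiased estimator of a bounded Lipschitz
function of their mean, with a moment of any given order smaller than $p$. Each
of these results gives up part of the exponent. We know of no earlier result
without loss for general Lipschitz nonlinearities.

Our first aim is to show that for $1<p<2$ nothing need be lost, not even a
logarithm. We work under Assumptions $\mathbf A_1$ and $\mathbf A_2$ of
\cite{C,CFJ}, with a Lipschitz generator that depends on $Z$ through a point
value and an integral (Hypothesis \ref{hyp}). For $\beta$ large enough, Theorem
\ref{main} gives the root mean square error
\[
C\,\Nn_{p,\beta}\;n^{-1/q}
\]
with $n$ evaluations on average. The constant $C$ is absolute, and the scheme
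does not need to know $\Nn_{p,\beta}$. The required $\beta$ is much larger than
the one needed for existence in \cite{C}; this restricts nothing if $A_T$ is
bounded. For bounded $A_T$ and data in the Lorentz space $L^{p,1}$ we also
construct an unbiased estimator of $Y_0$ with finite cost and finite $p$-th
moment (Theorem \ref{unbiased}).

The scheme is prepared in Section 3 and analysed in Section 4. It uses three
known devices: randomized telescoping sums \cite{RG,BG}, truncation of heavy
tails (see e.g.\ \cite{BCL}) and inverse binomial sampling \cite{Ha}. The new
point is that the levels are indexed by the height at which the data are
truncated, and that the sample sizes are waiting times. A history is examined
closely with the probability that a trial path issued from it meets a large
datum, and the effort then spent on it is the reciprocal of that probability.

Our second aim, in Section 5, is to find the limits of these results. For
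$1<p<2$, a scheme whose sampling points do not depend on the values of $\xi$, as
in \cite{EHJK,HJKN,BJKK,SW}, loses a power of $n$ however large $\beta$ is. For a
fixed Poisson process it still loses a factor $\exp(c\sqrt{\log n})$. We also show
that $L^{p,1}$ cannot be replaced by $L^p$ in Theorem \ref{unbiased}, and that
Theorem \ref{main} fails for $p=2$. Adaptive inner sample sizes have been used
for discontinuous nonlinearities by Giles and Haji-Ali \cite{GH}, and Heinrich
\cite{He2} has shown that adaptivity helps in computing means in mixed norm
spaces.

Section 6 applies the scheme to the control problem of \cite{C}, when the set of
actions is finite.

\section{The setting}

Let $T<\infty$, let $K$ be a Lusin space, and let $(S_n,X_n)_{n\ge1}$ be a
non-explosive marked point process on $[0,T]\times K$, with $S_0=0$. We write
$\mu$ for its counting measure, $N_t=\mu([0,t]\times K)$, and $(\mathcal F_t)$
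for its natural filtration. The compensator is $\nu(dt,dx)=dA_t\,\phi_t(dx)$,
with $\phi_t(K)=1$. We make two standing assumptions.

\medskip\noindent\textbf{Assumption $\mathbf A_1$.} The process $A$ is continuous.

\smallskip\noindent\textbf{Assumption $\mathbf A_2$.}
$\P(S_{n+1}>T\mid\mathcal F_{S_n})>0$ a.s., for every $n\ge0$.
\medskip

We recall some facts from \cite[Section 4]{CFJ}. A \emph{history} is a finite,
possibly empty, sequence $D$ of points of $(0,T]\times K$ with increasing times.
Its extension by a later point is written $D\cup(s,x)$. There are finite,
continuous, nondecreasing hazard functions $a_D$ on $[0,T]$, vanishing up to the
last time of $D$, and probabilities $\phi_{D,s}$ on $K$, all measurable in their
arguments, with the following property. Given that the first points form $D$,
the next one has law $e^{-a_D(s)}\,da_D(s)\,\phi_{D,s}(dx)$, and until it occurs
$\nu(ds,dx)=da_D(s)\,\phi_{D,s}(dx)$.

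The variable $\xi$ equals $u_D$ when $D$ is the complete history, for a Borel
function $u$. A predictable function $g(\omega,t,\cdot)$ equals $g_D(t,\cdot)$
when $D$ is the history before $t$. If a property holds for almost every history
of the process, then for almost every $D$ it holds for $D\cup(s,x)$, for
$da_D(s)\phi_{D,s}(dx)$-almost every $(s,x)$ \cite[Lemma 9]{CFJ}.

\section{The backward equation}

\subsection{Hypotheses and algorithms}

Let $E\ne\{0\}$ be a separable Hilbert space.

\begin{hypothesis}\label{hyp}
The final condition $\xi$ is real and $\mathcal F_T$-measurable, and
\[
f(t,x,y,\zeta)=\bar f\Big(t,x,y,\zeta(x),
\int_K\psi(t,x',y,\zeta(x'))\,\phi_t(dx')\Big),
\]
the integral being read as $0$ if $\zeta\notin L^1(\phi_t)$. The functions
$\bar f$ and $\psi$ are predictable, with values in $\R$ and $E$ respectively.
They satisfy $\psi(t,x,0,0)=0$ and, for some $L\ge1$,
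\begin{align*}
|\psi(t,x,y,z)-\psi(t,x,y',z')|&\le|y-y'|+|z-z'|,\\
|\bar f(t,x,y,z,e)-\bar f(t,x,y',z',e')|&\le L\,(|y-y'|+|z-z'|+|e-e'|).
\end{align*}
\end{hypothesis}

This covers the equations of type I in \cite{CFJ} and the Hamiltonians of
Section 6. We write $f^0(t,x)=f(t,x,0,0)$.

Such a generator satisfies the Lipschitz conditions of \cite{C} with constants
$2L$. Let $p>1$. By \cite[Theorem 3.5]{C} there is $\beta_*=\beta_*(p,L)\ge1$ such
that, if $\beta>\beta_*$ and $\Nn_{p,\beta}<\infty$, equation \eqref{bsde} has
exactly one solution with
\begin{equation}\label{Lpb}
\E\int_0^T\!\!\int_Ke^{\beta A_t}\big(|Y_t|^p+|Z(t,x)|^p\big)\,\nu(dt,dx)<\infty .
\end{equation}
This is the solution we consider. By \cite[Lemma 7]{CFJ}, $Y_t=y_D(t)$ when $D$
is the history up to $t$, and $Z$ is represented by
$z_D(s,x)=y_{D\cup(s,x)}(s)-y_D(s)$. For almost every $D$ and all $t$,
\begin{equation}\label{ode}
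y_D(t)=u_D+\int_t^T\!\!\int_K\mathbf f_D(s,x)\,\phi_{D,s}(dx)\,da_D(s),
\qquad \mathbf f_D(s,x)=f_D\big(s,x,y_D(s),z_D(s,\cdot)\big).
\end{equation}

\begin{definition}
A \emph{query} is one of the following operations: evaluating $u_D$, $\bar f_D$
or $\psi_D$ at one point; drawing a mark from $\phi_{D,s}$; finding the first
$s$, if there is one, with $a_D(s)-a_D(t)=\alpha$, for given $D,t,\alpha$. An
\emph{algorithm} is a measurable randomized procedure which makes queries, each
chosen in the light of the previous answers, and returns a number $\widehat Y$.
Its \emph{cost} is the expected number of queries. Its \emph{error} is
$\|\widehat Y-Y_0\|_2$.
\end{definition}

The last two kinds of query are those used to simulate the process. In our
algorithms the number of other operations, in $\R$ or in $E$, is proportional to
the number of queries.

\subsection{A recursion with a small Lipschitz constant}

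Fix $\kappa\in(0,1/2]$ and $\gamma>0$, and put $M=6L/\kappa$. We shall rewrite
\eqref{ode} as
\begin{equation}\label{rec}
v(\sigma)=c(\sigma)+F_\sigma\big(P_1v(\sigma),P_2v(\sigma),P_3v(\sigma)\big).
\end{equation}
Here $P_1,P_2,P_3$ are Markov kernels on a space of states $\sigma$, and
$F_\sigma:E^3\to E$ satisfies
\begin{equation}\label{lip}
F_\sigma(0)=0,\qquad |F_\sigma(e)-F_\sigma(e')|\le\frac\kappa3\sum_{j=1}^3|e_j-e'_j|.
\end{equation}
We identify $\R$ with a line in $E$, and project on this line any argument that
should be real. There is a cemetery state, at which $v$, $c$ and $F$ vanish, and
every kernel not specified below leads to it. The other states carry a weight
$w>0$ and are of three kinds.

\begin{enumerate}
\item At $\sigma=(w,D,t)$ we put $v=w\,y_D(t)$, $c=w\,u_D$ and $F_\sigma(e)=e_1/M$.
The kernel $P_1$ draws an exponential variable $\alpha$ of rate $\gamma$ and finds
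the first $s$ with $a_D(s)-a_D(t)=\alpha$. If there is none it leads to the
cemetery. Otherwise it draws $x$ from $\phi_{D,s}$ and leads to
$(Mw\,e^{\gamma\alpha}/\gamma,D,s,x)_f$.

\item At $\sigma=(w,D,s,x)_f$ we put $v=w\,\mathbf f_D(s,x)$, $c=w\,f^0_D(s,x)$ and
\[
F_\sigma(e)=w\,\bar f_D\Big(s,x,\frac{e_1}{Mw},\frac{e_2-e_1}{Mw},\frac{e_3}{Mw}\Big)-c .
\]
The kernels $P_1$ and $P_2$ lead to $(Mw,D,s)$ and $(Mw,D\cup(s,x),s)$. The kernel
$P_3$ leads to $(Mw,D,s,x')_\psi$, with $x'$ drawn from $\phi_{D,s}$.

\item At $\sigma=(w,D,s,x)_\psi$ we put $v=w\,\psi_D(s,x,y_D(s),z_D(s,x))$, $c=0$ and
\[
F_\sigma(e)=w\,\psi_D\Big(s,x,\frac{e_1}{Mw},\frac{e_2-e_1}{Mw}\Big).
\]
The kernels $P_1$ and $P_2$ are as in the preceding case.
\end{enumerate}

Then \eqref{lip} holds, because $2L/M=\kappa/3$. Let $P=(P_1+P_2+P_3)/3$, and let
$(\sigma_k)$ be the Markov chain with kernel $P$ started at
$\sigma_0=(1,\emptyset,0)$. We have $v(\sigma_0)=Y_0$. By \eqref{ode} and the last
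fact recalled in Section 2, equation \eqref{rec} holds a.s.\ at every $\sigma_k$.
The law of the chain does not depend on $\xi$ or $f^0$.

\subsection{A priori estimate}

The small constant $\kappa$ was obtained by inflating the weights. The next lemma
shows that the factor $e^{\beta A}$ compensates for this.

\begin{lem}\label{apriori}
Let $p>1$, $\gamma\ge M^{3q}$ and $\beta\ge2+(p-1)\gamma$. Then
$\E|c(\sigma_k)|^p\le\Nn_{p,\beta}^p$ for every $k$. If moreover $\beta>\beta_*$
and $\Nn_{p,\beta}<\infty$, then $\sup_k\E|v(\sigma_k)|<\infty$.
\end{lem}

\begin{proof}
Write $\alpha(s)=a_D(s)-a_D(t)$. Let $W$ be the minimal nonnegative solution of
\begin{equation}\label{W}
W(D,t)=e^{(\beta-1)\alpha(T)}|u_D|^p+\int_t^Te^{(\beta-1)\alpha(s)}\!
\int_K\!\big(|f^0_D(s,x)|^p+W(D\cup(s,x),s)\big)\phi_{D,s}(dx)\,da_D(s).
\end{equation}
Conditioning on the successive jumps and using non-explosion, we find
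$W(\emptyset,0)=\Nn_{p,\beta}^p$. Equation \eqref{W} also gives
$W(D,s)\le e^{-(\beta-1)\alpha(s)}W(D,t)$ for $s\ge t$.

Put $W_1=W(D,s)$ and $W_2=W(D\cup(s,x),s)$, and let a bar denote the average in
$x$ under $\phi_{D,s}$. Define $V=0$ at the cemetery and, on the three kinds of
states respectively,
\[
V=w^pW(D,t),\qquad V=w^p\big(|f^0_D|^p+M^{2p}(W_1+W_2+\overline W_2)\big),
\qquad V=w^pM^p(W_1+W_2).
\]
Clearly $|c|^p\le V$, and $PV\le V$ on states of the second and third kinds. On a
state of the first kind,
\[
P_1V\le w^pM^{3p}\gamma^{1-p}\int_t^Te^{(p-1)\gamma\alpha(s)}
\big(\overline{|f^0_D|^p}+W_1+2\overline W_2\big)\,da_D(s).
\]
Since $(p-1)\gamma\le\beta-2$, the term $W_1$ contributes at most $W(D,t)$ to the
integral. By \eqref{W} the other two terms contribute at most $2W(D,t)$. As
$M^{3p}\le\gamma^{p-1}$, we obtain $PV=P_1V/3\le V$. Hence
$\E V(\sigma_k)\le V(\sigma_0)=\Nn_{p,\beta}^p$, which proves the first claim.

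Define $V'$ in the same way, with $\mathbf f_D$ in place of $f^0_D$. Then
$PV'\le V'$, and $V'(\sigma_0)<\infty$ by \eqref{Lpb} and the Lipschitz conditions.
On states of the second kind $|v|^p\le V'$. Apply $|v|\le|c|+\kappa P|v|$ and
Jensen's inequality, first to states of the first kind and then to those of the
third. This gives $|v|^p\le2^pV'$ a.s.\ along the chain, and the second claim
follows.
\end{proof}

\section{An approximation scheme}

In this section $1<p\le\bar p<2$, and
\[
\delta=1-\bar p/2,\qquad \kappa=\frac{1-2^{-\delta}}{250},\qquad
\rho_i=\frac{(1-2^{-\delta})\,2^{-\delta i}}{24}\quad(i\ge0).
\]
Note that $\sum_i\rho_i=1/24$. We suppose that all the assumptions of Lemma
\ref{apriori} hold.

\subsection{Truncation of the data}

From a state $\sigma$, run the chain for $k$ steps with probability $2^{-k-1}$,
$k\ge0$. Let $H(\sigma)$ be the value of $|c|$ at the state reached. This variable
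is sampled at bounded cost. For $H=H(\sigma_0)$, Lemma \ref{apriori} gives
\begin{equation}\label{Hp}
\|H\|_p\le\Nn_{p,\beta}.
\end{equation}
For $\lambda>0$ let
\[
\Phi_\lambda(u)=\min(1,u/\lambda)^{\bar p},\qquad
\eta_\lambda(\sigma)=\E\,\Phi_\lambda(H(\sigma)).
\]
The algorithm does not know $\eta_\lambda(\sigma)$. With one sample of $H(\sigma)$,
however, it can toss a coin with this probability of success. We call it the
\emph{$\lambda$-coin at $\sigma$}. From
$\eta_\lambda=\frac12\Phi_\lambda(|c|)+\frac12P\eta_\lambda$ and the form of
$\Phi_\lambda$ we get
\begin{equation}\label{eta}
\Phi_\lambda(|c|)\le2\eta_\lambda,\qquad P\eta_\lambda\le2\eta_\lambda,\qquad
P_j\eta_\lambda\le6\eta_\lambda,\qquad
\eta_\lambda\le\eta_{\lambda/2}\le2^{\bar p}\eta_\lambda .
\end{equation}

For $\lambda\ge0$ put $c_\lambda=c\,1_{\{|c|\le\lambda\}}$, and define
\[
v^0_\lambda=0,\qquad
v^{h+1}_\lambda=c_\lambda+F(P_1v^h_\lambda,P_2v^h_\lambda,P_3v^h_\lambda).
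\]
By \eqref{lip}, $|v_\lambda^h|\le2\lambda$, and $v^h_\lambda$ converges uniformly to
a solution $v_\lambda$ of \eqref{rec} with $c_\lambda$ in place of $c$.

\begin{lem}\label{trunc}
For $\lambda>0$ and every $h$ we have
$|v^h_\lambda-v^h_{\lambda/2}|\le8\lambda\eta_\lambda$. For $\lambda\ge0$ we have
$|Y_0-v_\lambda(\sigma_0)|\le2\,\E[H1_{\{H>\lambda\}}]$.
\end{lem}

\begin{proof}
Iterating \eqref{lip} and using $\kappa\le1/2$,
\[
|v^h_\lambda-v^h_{\lambda/2}|(\sigma)\le\sum_{k\ge0}\kappa^kP^k|c_\lambda-c_{\lambda/2}|(\sigma)
\le2\lambda\,\P(H(\sigma)>\lambda/2)\le2\lambda\eta_{\lambda/2}(\sigma)\le8\lambda\eta_\lambda(\sigma).
\]
In the same way,
$|v-v_\lambda|(\sigma_0)\le\sum_{k<h}\kappa^k\E|c-c_\lambda|(\sigma_k)
+\kappa^h\E|v-v_\lambda|(\sigma_h)$.
The sum is at most $2\E[H1_{\{H>\lambda\}}]$, and the last term tends to $0$ by
Lemma \ref{apriori}.
\end{proof}

\subsection{The estimator}

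We define two procedures which call each other. Every draw and every call uses
fresh random numbers.

\medskip\noindent\emph{Procedure $\widehat F_\ell(\sigma)$.}
Toss the $\ell$-coin at $\sigma$ until the second success, and let $G'$ be the
number of tosses. For $j=1,2,3$, draw $G'$ states from $P_j(\sigma,\cdot)$, run
$Q_\ell$ at each of them, and let $\widehat m_j$ be the average of the results.
Return $F_\sigma(\widehat m_1,\widehat m_2,\widehat m_3)$.

\medskip\noindent\emph{Procedure $Q_\lambda(\sigma)$.}
\begin{enumerate}
\item With probability $23/24$ return $c_\lambda(\sigma)$. With probability
$\rho_i$ select the level $i$, and put $\ell=2^{-i}\lambda$.
\item Toss the $\ell$-coin at $\sigma$. If it fails, return $c_\lambda(\sigma)$.
\item Otherwise toss it again until the next success, let $G$ be the number of
these new tosses, and return
\[
c_\lambda(\sigma)+\frac{G}{\rho_i}\big(\widehat F_\ell(\sigma)-\widehat F_{\ell/2}(\sigma)\big).
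\]
\end{enumerate}

For a coin with probability of success $\eta>0$ we shall use
\begin{equation}\label{geom}
\E G=\frac1\eta,\qquad \E G^2\le\frac2{\eta^2},\qquad \E G'=\frac2\eta,\qquad
\E\frac1{G'}\le\E\frac1{G'-1}=\eta .
\end{equation}

\begin{proposition}\label{key}
For all $\sigma$ and $\lambda>0$, the procedure $Q_\lambda(\sigma)$ terminates a.s.,
its cost is bounded by an absolute constant, and
\begin{equation}\label{keybounds}
\E|Q_\lambda(\sigma)|^2\le8\lambda^2\eta_\lambda(\sigma),\qquad
|\E Q_\lambda(\sigma)-v_\lambda(\sigma)|\le\lambda\,\eta_\lambda(\sigma).
\end{equation}
\end{proposition}

Both bounds are linear in $\eta_\lambda$. They are therefore preserved by
averaging over $\sigma$, however unevenly the large data are spread among the
states.

\begin{proof}
If $H(\sigma)=0$ a.s., every coin at $\sigma$ fails and all the quantities
involved vanish. Otherwise $\eta_\ell(\sigma)>0$ for all $\ell$. We omit $\sigma$
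from the notation.

\emph{Cost.} By \eqref{eta} and \eqref{geom}, the expected number of calls of $Q$
generated directly by one call is
\[
\sum_i\rho_i\,\eta_\ell\cdot3\Big(\frac2{\eta_\ell}+\frac2{\eta_{\ell/2}}\Big)
\le12\sum_i\rho_i=\frac12,
\]
whatever its arguments. The expected total number of calls is thus at most $2$.
Similarly, each call makes on average at most $6\sum_i\rho_i$ tosses of its own.
By Wald's identity the cost is bounded.

\emph{Induction on the depth.} Let $Q^0=0$, and let $Q^{h+1}$ be the above
procedure with $Q^h$ used in the inner calls. We prove \eqref{keybounds} for
$Q^h_\lambda$ and $v^h_\lambda$. This is trivial for $h=0$. Assume it for $h$, at
all states and for all $\lambda$.

By \eqref{eta}, a term of the average $\widehat m_j$ has second moment at most
$48\ell^2\eta_\ell$, and its mean is within $6\ell\eta_\ell$ of $P_jv_\ell^h$. The
terms are i.i.d.\ and independent of $G'$. Hence
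\[
\E|\widehat m_j-P_jv^h_\ell|^2\le48\ell^2\eta_\ell\,\E\frac1{G'}+36\ell^2\eta_\ell^2
\le(10\,\ell\eta_\ell)^2 .
\]
Put $F_\ell=F(P_1v_\ell^h,P_2v_\ell^h,P_3v_\ell^h)$. By \eqref{lip},
\begin{equation}\label{F1}
\|\widehat F_\ell-F_\ell\|_2\le10\,\kappa\ell\eta_\ell .
\end{equation}
The corresponding bound at $\ell/2$ is at most $20\kappa\ell\eta_\ell$. Lemma
\ref{trunc} gives
$|F_\ell-F_{\ell/2}|\le8\kappa\ell P\eta_\ell\le16\kappa\ell\eta_\ell$. Therefore
\begin{equation}\label{F2}
\|\widehat F_\ell-\widehat F_{\ell/2}\|_2\le50\,\kappa\ell\eta_\ell .
\end{equation}
For $\ell=2^{-i}\lambda$, \eqref{eta} gives
$\ell^2\eta_\ell\le2^{-2\delta i}\lambda^2\eta_\lambda$. This decay is where
$\bar p<2$ is used. It follows that
\[
\E|Q_\lambda^{h+1}-c_\lambda|^2
\le\sum_i\frac{\eta_\ell}{\rho_i}\,\frac2{\eta_\ell^2}\,(50\kappa\ell\eta_\ell)^2
\le5000\,\kappa^2\lambda^2\eta_\lambda\sum_i\frac{2^{-2\delta i}}{\rho_i}
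=\frac{120000\,\kappa^2}{(1-2^{-\delta})^2}\,\lambda^2\eta_\lambda
\le2\lambda^2\eta_\lambda .
\]
Since $|c_\lambda|^2\le\lambda^2\Phi_\lambda(|c|)\le2\lambda^2\eta_\lambda$, the first
bound in \eqref{keybounds} holds for $h+1$.

Next, $\E\widehat F_\ell\to0$ as $\ell\to0$, by \eqref{F1} and
$|F_\ell|\le2\kappa\ell$. As $\eta_\ell\,\E G=1$, the mean telescopes:
\begin{equation}\label{mean}
\E Q_\lambda^{h+1}=c_\lambda+\sum_{i\ge0}\big(\E\widehat F_{2^{-i}\lambda}
-\E\widehat F_{2^{-i-1}\lambda}\big)=c_\lambda+\E\widehat F_\lambda .
\end{equation}
By \eqref{F1} this is within $10\kappa\lambda\eta_\lambda\le\lambda\eta_\lambda$ of
$c_\lambda+F_\lambda=v_\lambda^{h+1}$. The induction is complete.

\emph{Passage to the limit.} The tree of calls is a.s.\ finite and does not depend
on the values returned by inner calls. With common random numbers we thus have
$Q^h_\lambda=Q_\lambda$ for large $h$, a.s. Fatou's lemma and uniform
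integrability give \eqref{keybounds}.
\end{proof}

Starting from \eqref{keybounds}, the same computation shows that
\eqref{F1}--\eqref{mean} hold for the untruncated procedures, with
$F_\ell=v_\ell-c_\ell$. The cost of $\widehat F_\ell$ is at most $C/\eta_\ell$.

\subsection{The rate of convergence}

\begin{theorem}\label{main}
Let $1<p<2$ and $L\ge1$. There are $\beta_0=\beta_0(p,L)$ and, for every $n>0$, an
algorithm depending only on $(p,L,n)$ with the following property. If
$\mathbf A_1$, $\mathbf A_2$ and Hypothesis \ref{hyp} hold, $\beta\ge\beta_0$ and
$\Nn_{p,\beta}<\infty$, then its cost is at most $n$ and
\[
\|\widehat Y-Y_0\|_2\le C\,\Nn_{p,\beta}\;n^{-(1-1/p)},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Take $\bar p=p$, $\gamma=M^{3q}$ and $\beta_0=\max(\beta_*+1,\,2+(p-1)\gamma)$.
Write $\Nn=\Nn_{p,\beta}$. For an integer $m\ge1$, draw independent copies
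$H_1,\dots,H_m$ of $H$ and put
\[
\Lambda=(H_1^p+\dots+H_m^p)^{1/p}.
\]
Let $\widehat Y$ be the average of $m$ runs of $Q_\Lambda(\sigma_0)$, and
$\widehat Y=0$ if $\Lambda=0$. The cost is at most $C_0m$, with $C_0$ absolute.

Write $\eta_\lambda=\eta_\lambda(\sigma_0)$ and $\eta_0=\P(H>0)$. By \eqref{Hp},
$\lambda^p\eta_\lambda\le\Nn^p$, so that $\lambda\eta_\lambda\le\Nn\eta_\lambda^{1/q}$.
By H\"older's inequality, $\E[H1_{\{H>\lambda\}}]\le\Nn\eta_\lambda^{1/q}$.
Proposition \ref{key} and Lemma \ref{trunc} then give
\[
\E\big[|\widehat Y-Y_0|^2\,\big|\,\Lambda\big]^{1/2}
\le\big(8\Nn^p\Lambda^{2-p}/m\big)^{1/2}+3\Nn\eta_\Lambda^{1/q}.
\]
Since $2-p\le p$, Jensen's inequality gives
$\E\Lambda^{2-p}\le(m\Nn^p)^{(2-p)/p}$. Let $H_0$ be a further copy of $H$. By
exchangeability, with the convention $0/0=0$,
\[
\E\,\eta_\Lambda=\E\min\Big(1,\frac{H_0^p}{H_1^p+\dots+H_m^p}\Big)
\le2\,\E\frac{H_0^p}{H_0^p+\dots+H_m^p}\le\frac2{m+1}.
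\]
As $2/q\le1$, another use of Jensen's inequality yields
\[
\|\widehat Y-Y_0\|_2\le(\sqrt8+3\cdot2^{1/q})\,\Nn m^{-1/q}\le8\,\Nn m^{-1/q}.
\]
If $n\ge C_0$ we take $m=\lfloor n/C_0\rfloor$. Otherwise we return $0$, and use
$|Y_0|\le2\Nn$, which is Lemma \ref{trunc} with $\lambda=0$.
\end{proof}

\begin{remark}
(a) If $A_T\le a$ then $\Nn_{p,\beta_0}\le e^{\beta_0a/p}\Nn_{p,0}$, so the rate
holds for all $L^p$ data. We have made no attempt to obtain practical values of
$\beta_0$ or of the constants.

(b) The usual median argument gives a deterministic budget and high confidence.
Let $0<\epsilon\le1/2$ and $k=\lceil8\log(1/\epsilon)\rceil$. Make $k$ runs with
parameter $n/(8k)$, stopping any run that needs more than $n/k$ queries and
giving it the value $0$. With probability at least $3/4$ a run is completed and
is within $\sqrt8$ times its error bound. By Hoeffding's inequality the median is
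within $C\Nn_{p,\beta}(\log(1/\epsilon)/n)^{1/q}$ of $Y_0$, with probability at
least $1-\epsilon$.

(c) The proof uses only \eqref{rec}, \eqref{lip} and the conclusions of Lemma
\ref{apriori}. It applies to the finitely nested expectations of \cite{SW}, if the
links are Lipschitz and their values at $0$ belong to $L^p$. It suffices to give
the weight $M^k$ to the states of depth $k$, with $M$ large.
\end{remark}

\subsection{An unbiased estimator}

On a space with measure $\mathsf m$, let
$\|g\|_{p,1}=\int_0^\infty\mathsf m(|g|>t)^{1/p}\,dt$. For $\xi$ the measure is
$\P$, and for $f^0$ it is $\P(d\omega)\,\nu(\omega,dt,dx)$.

\begin{theorem}\label{unbiased}
Let $1<p<2$ and $L\ge1$. There is an algorithm depending only on $(p,L)$ with the
following property. If $\mathbf A_1$, $\mathbf A_2$ and Hypothesis \ref{hyp} hold,
$A_T\le a$ and $\|\xi\|_{p,1}+\|f^0\|_{p,1}\le1$, then $\E\widehat Y=Y_0$, and the
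cost and $\E|\widehat Y|^p$ are bounded in terms of $(p,L,a)$.
\end{theorem}

\begin{proof}
Fix $1<p_1<p<\bar p<2$, and take $\gamma=M^{3p_1/(p_1-1)}$ and $\beta$ large. The map
sending $(\xi,f^0)$ to the value of $c$ at the randomly stopped chain is linear.
By Lemma \ref{apriori} it is bounded on $L^{p_1}$ and on $L^{\bar p}$. By real
interpolation \cite[Section 5.3]{BL} it is bounded on $L^{p,1}$. Thus
$\|H\|_{p,1}\le C$.

All procedures below are run at $\sigma_0$. We may assume $\P(H>0)>0$, since
otherwise both $Y_0$ and the estimator vanish. Write $\eta(i)=\eta_{2^i}(\sigma_0)$
and $b_i=2^i\eta(i)^{1/p}$. We have
$\eta(i)\le\sum_{j\le i}2^{\bar p(j+1-i)}\P(H>2^j)$. Since $\bar p>p$, this implies
\[
\sum_{i\ge1}b_i\le C\sum_{j\in\mathbb Z}2^j\,\P(H>2^j)^{1/p}\le C.
\]

Draw one copy of $H$ and one uniform variable $\Upsilon$ on $(0,1)$, and let
$\zeta_i=1_{\{\Upsilon<\Phi_{2^i}(H)\}}$ for $i\ge1$. Then $\E\zeta_i=\eta(i)$ and
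\begin{equation}\label{zeta}
\sum_i2^i\zeta_i\le2H\Upsilon^{-1/\bar p},
\end{equation}
and the right-hand side is bounded in $L^p$. For each $i$ with $\zeta_i=1$, draw
an integer $R_i$ with
\[
\P(R_i\ge g)=\vartheta_i(g):=\min(1,2^ig^{-1/p}),\qquad g\ge1 .
\]
Toss the $2^i$-coin until its first success, at time $G_i$, but at most $R_i$
times. Put
\[
U_i=\zeta_i\,1_{\{G_i\le R_i\}}\,\frac{G_i}{\vartheta_i(G_i)}\,
\big(\widehat F_{2^i}-\widehat F_{2^{i-1}}\big),\qquad
\widehat Y=c-c_1+Q_1+\sum_{i\ge1}U_i .
\]
The procedures $\widehat F$ in $U_i$ are run only if both indicators equal $1$.

We have $\E\min(G_i,R_i)=\E\vartheta_i(G_i)/\eta(i)$ and
$\E\vartheta_i(G_i)\le2^i\,\E G_i^{-1/p}\le Cb_i$. Hence the cost of $U_i$ is at most
$Cb_i$, and the total cost is bounded. By \eqref{F2} and the bound
$\E G_i^s\le C_s\eta(i)^{-s}$ for $s>0$,
\[
\E\big[|U_i|\,\big|\,\zeta_i\big]\le C2^i\zeta_i,\qquad
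\E|U_i|^p\le C\eta(i)\,\E\big[G_i^p\vartheta_i(G_i)^{1-p}\big]\,(2^i\eta(i))^p
\le C(b_i^p+b_i).
\]
For independent variables and $1\le p\le2$, subadditivity and concavity of
$u\mapsto u^{p-1}$ give
$\E(\sum|U_i|)^p\le\sum\E|U_i|^p+(\sum\E|U_i|)^p$. We apply this conditionally on
$(\zeta_i)$ and use \eqref{zeta}, obtaining $\E(\sum|U_i|)^p\le C$. With
\eqref{keybounds}, this bounds $\E|\widehat Y|^p$.

Finally $\E U_i=\E\widehat F_{2^i}-\E\widehat F_{2^{i-1}}$, so \eqref{mean} gives
$\E\widehat Y=c+\lim_i\E\widehat F_{2^i}$. Since $2^i\eta(i)\to0$, this equals $Y_0$
by \eqref{F1} and Lemma \ref{trunc}.
\end{proof}

\section{Lower bounds}

We take $T=1$ and $L=1$. For $\beta>\beta_*$, let $\Cc_{p,\beta}$ be the class of
equations satisfying $\mathbf A_1$, $\mathbf A_2$, Hypothesis \ref{hyp} and
$\Nn_{p,\beta}\le1$. Let $\Cc_p^0$ be the class of equations satisfying Hypothesis
\ref{hyp} with $K=[0,1)$, $\nu=dt\,dx$, $f^0=0$ and $\E|\xi|^p\le1$.

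For a class $\Cc$ and an integer $n\ge1$, let $e_n(\Cc)$ be the infimum of the
worst-case error on $\Cc$, over the algorithms whose cost on $\Cc$ is at most $n$.
An algorithm is \emph{non-adaptive} if the list of histories at which it
evaluates $u_D$, as a function of its random numbers, does not change when $\xi$
is changed. Let $e_n^{\rm non}(\Cc)$ be the infimum over such algorithms. In this
section we count only the evaluations of $u_D$, and everything except $\xi$ may
be known in advance.

We use the standard two-point argument. Suppose that, under two distributions on
the equations, $Y_0$ concentrates near two numbers at distance $2\Delta$, and
that the laws of the observations are at total variation distance at most $1/2$.
Then, in the limit, one of the two gives probability at least $1/4$ to an error
of $\Delta$ or more. The worst-case error is therefore at least $\Delta/2$.

The classical bound for linear problems shows that Theorem \ref{main} is sharp.
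Take $f=\zeta(x)$ and cut $K$ into $4n$ equal cells. When $\xi=0$, there is a cell
$I$ which contains the first mark of some queried history with probability at
most $1/4$. Comparing $\xi=0$ with $\xi=(4n)^{1/p}1_{\{S_1\le1,\,X_1\in I\}}$ gives
an error of order at least $n^{-1/q}$. For $\Cc_{p,\beta}$ we multiply $\xi$ by
$e^{-\beta/p}$. Thus, for $1<p<2$ and $\beta\ge\beta_0$,
\begin{equation}\label{exact}
e_n(\Cc_p^0)\asymp e_n(\Cc_{p,\beta})\asymp n^{-1/q}.
\end{equation}

\subsection{Non-adaptive schemes}

Fix an integer $B\ge2$ and an even integer $J$. An \emph{array of order} $0$ is an
element of $\{-1,0,1\}$. An array of order $m+1$ is a $J\times J$ table
$g=(g_{s,x})$ of arrays of order $m$. Thus an array of order $m$ has $J^{2m}$
scalar entries. Let $\chi(s)=1$ for $s\le J/2$ and $\chi(s)=-1$ otherwise, and
define
\[
\Theta_0(g)=g,\qquad
\Theta_{m+1}(g)=\frac1J\sum_{s=1}^J\chi(s)\,\Big|\frac1J\sum_{x=1}^J\Theta_m(g_{s,x})\Big| .
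\]

For $\theta=\pm1$ we define a law $\mathsf P_m^\theta$ on arrays of order $m$,
starting from $\mathsf P_0^\theta=\delta_\theta$. Under $\mathsf P^\theta_{m+1}$ the
rows are independent. Row $s$ has type $j\in\{1,\dots,B\}$ with probability
$2^{j-B}/B$, and is zero with the remaining probability. In a row of type $j$ we
draw signs $\theta_1,\dots,\theta_J$. They are all equal to a single fair sign if
$\chi(s)=\theta$, and are independent fair signs otherwise. Given these signs, the
$g_{s,x}$ are independent, with laws
$(1-2^{-j})\delta_0+2^{-j}\mathsf P_m^{\theta_x}$.

\begin{lem}\label{arrays}
{\rm(i)} As $J\to\infty$, in $\mathsf P_m^\theta$-probability, $\Theta_m(g)$ tends to
$\theta\,2^{-(B+1)m}$ and the proportion of nonzero scalar entries tends to $2^{-Bm}$.

{\rm(ii)} Put $\iota=2^{2-B}/B$. The marginals of $\mathsf P_m^+$ and $\mathsf P_m^-$
on any fixed set of $n$ scalar entries are at total variation distance at most
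$n\iota^m$.
\end{lem}

\begin{proof}
Both claims are clear for $m=0$. Assume them for $m$.

(i) All the variables are bounded, so we may use the law of large numbers. In a
row of type $j$, the absolute value in $\Theta_{m+1}$ tends to $2^{-j}2^{-(B+1)m}$
if $\chi(s)=\theta$, and to $0$ otherwise. The proportion of nonzero entries in
the row tends to $2^{-j}2^{-Bm}$. Now average over the rows, using
$\sum_j2^{-j}\,2^{j-B}/B=2^{-B}$.

(ii) Consider a row of type $j$. Let $n_{s,x}$ of the chosen entries lie in
$g_{s,x}$, and let $n_s=\sum_xn_{s,x}$. The laws of these $n_{s,x}$ entries given
$\theta_x=\pm1$ are at distance $d_x\le2^{-j}\iota^mn_{s,x}$. They can therefore be
written as $(1-d_x)\mathsf m_x+d_x\mathsf m_x^\pm$, with probabilities
$\mathsf m_x$ and $\mathsf m_x^\pm$. Choose between the two components
independently for each $x$.

If the second component is chosen at most once, common signs and independent
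signs produce the same law. It is chosen at least twice with probability at most
$\min(1,(\sum_xd_x)^2)$. Since $\sum_j2^j\min(1,4^{-j}u^2)\le4u$ for $u\ge0$, the
distance at order $m+1$ is at most
\[
\sum_s\sum_{j=1}^B\frac{2^{j-B}}B\min\big(1,4^{-j}(\iota^mn_s)^2\big)
\le\frac{2^{2-B}}B\,\iota^mn=n\iota^{m+1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{nonad}
Let $1<p<2$ and $\beta>\beta_*$. There are $c=c(p)>0$ and $c'=c'(p,\beta)>0$ such
that, for all $n\ge1$,
\[
e_n^{\rm non}(\Cc_{p,\beta})\ge c'\,n^{-1/q+c/\beta},\qquad
e_n^{\rm non}(\Cc_p^0)\ge c\,n^{-1/q}\exp\big(c\sqrt{\log n}\big).
\]
\end{theorem}

\begin{proof}
Let $k\ge1$, $\tau>0$, $K=[0,1)$ and $\nu=k\tau\,dt\,dx$. Put $I_i=((i-1)/k,i/k]$
for $i\le k$, and $I_i=\emptyset$ for $i>k$. Cut $K$ and each $I_i$ into $J$ equal
cells, so that $\chi$ becomes a function of time. Take
\[
f(t,x,y,\zeta)=\chi(t)\,1_{\{t\in I_{N_{t-}+1}\}}\,\Big|\int_K(y+\zeta(x'))\,dx'\Big| .
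\]
Let $g$ be an array of order $k$, and let $b>0$. On the event that each $I_i$
contains exactly one point, let $\xi$ be $b$ times the entry of $g$ indexed by the
cells of $(S_1,X_1),\dots,(S_k,X_k)$. Off this event, which has probability at
most $\tau^k$, let $\xi=0$.

In \eqref{ode} we have $y_D=u_D$ when $D$ has at least $k$ points. Backward
induction on the length of $D$ gives a bounded solution, with
$Y_0=b\,\tau^k\Theta_k(g)$.

Choose $b^p=\frac12e^{-\beta k\tau}\tau^{-k}2^{Bk}$, draw $g$ from
$\mathsf P_k^\theta$, and let $J\to\infty$. By Lemma \ref{arrays}(i), the equation
belongs to $\Cc_{p,\beta}$ with probability tending to $1$, and $Y_0\to\theta\Delta$,
where
\begin{equation}\label{Delta}
\Delta=b\,\tau^k2^{-(B+1)k}\ge\tfrac12\,e^{-\beta k\tau}\,\iota^{k/q}\,
\big(2^{-q-2}\tau B\big)^{k/q}.
\end{equation}
Condition on the random numbers of a non-adaptive algorithm of cost at most $n$.
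Lemma \ref{arrays}(ii) then shows that the two laws of its observations are at
distance at most $n\iota^k$. If $n\iota^k\le1/2$, its worst-case error is at least
$\Delta/2$. Note that $n\iota^k\le1/2$ implies $2Bk\ge\log n$, because
$\log(1/\iota)\le2B$.

For the first bound take $\tau=1/\beta$ and $B=\lceil2^{q+2}e^{2q}\beta\rceil$, and
let $k$ be the least integer with $n\iota^k\le1/2$. Then $\iota^k\ge\iota/(2n)$, and
\eqref{Delta} gives
$\Delta\ge\frac12(\iota/(2n))^{1/q}e^k$. It remains to note that
$e^k\ge n^{1/(2B)}$.

For the second bound take $\tau=1/k$, and replace $\beta$ by $0$ in the choice of
$b$ and in \eqref{Delta}. Let $n$ be large, let $k=\lfloor\epsilon\sqrt{\log n}\rfloor$,
and let $B$ be the least integer with $n\iota^k\le1/2$. Then
$\iota^k\ge4^{-k}/(2n)$ and $\tau B\ge1/(2\epsilon^2)$. For $\epsilon=\epsilon(p)$
small enough we get $\Delta\ge\frac12(2n)^{-1/q}e^k$. Small values of $n$ are
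covered by decreasing $c$.
\end{proof}

\subsection{The endpoint cases}

Let $1<p\le2$. Put
\[
\pi_1=5^{-q},\qquad\pi_{i+1}=\pi_i^4,\qquad
b_i=c_0\,i^{-1}\pi_i^{-1/p},\qquad d_i=b_i\pi_i=c_0\,i^{-1}\pi_i^{1/q},
\]
where $c_0>0$ is such that $\sum_ib_i^p\pi_i=1/2$. For finitely supported sequences
$\theta_i\in\{-1,0,1\}$ define
\[
\varphi\Big(\sum_i\theta_id_i\Big)=\frac12\sum_i|\theta_i|\,d_i .
\]
We have $d_{i+1}\le d_i/125$. Looking at the first index at which two sequences
differ, we see that $\varphi$ is well defined and $1$-Lipschitz. Extend it to a
$1$-Lipschitz function on $\R$. With $\nu=dt\,dx$ and $g$ bounded, take
\[
f(t,x,y,\zeta)=1_{\{t\le S_1\}}\,\varphi\Big(\int_K(y+\zeta(x'))\,dx'\Big),
\qquad \xi=g(S_1,X_1)\,1_{\{S_1\le1\}} .
\]
Then \eqref{ode} gives $Y_0=\int_0^1\varphi\big(\int_0^1g(s,x)\,dx\big)\,ds$.

Fix integers $B$ and $J$. A \emph{random row} is a function of $x$, constant on
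$J$ equal cells, drawn as follows. Let $\theta_1,\dots,\theta_B$ be independent,
equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$.
Each cell independently has type $i\le B$ with probability $\pi_i$, and has value
$0$ with the remaining probability. A cell of type $i$ has value $\theta_ib_i$ if
$\theta_i\ne0$. If $\theta_i=0$ it has value $\pm b_i$, with an independent fair
sign. The variables $\varepsilon_i=2|\theta_i|-1$ are independent fair signs, and as
$J\to\infty$
\begin{equation}\label{row}
\varphi(\text{mean of the row})-\frac14\sum_{i\le B}(1+\varepsilon_i)\,d_i\longrightarrow0
\quad\text{in }L^1 .
\end{equation}

We let $g$ consist either of one random row, used for all $s$, or of $J$
independent rows on $J$ equal intervals of time. The event
$\mathcal G=\{\iint|g|^p\le1\}$ depends only on the types, and on it the equation
belongs to $\Cc_p^0$. By Hoeffding's inequality $\P(\mathcal G^c)$ is exponentially
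small in $J$. An algorithm of cost at most $n$ on $\Cc_p^0$ therefore inspects on
average at most $n+J^2\P(\mathcal G^c)=n+o(1)$ distinct cells. We replace its output
by $0$ off $\mathcal G$. The output is then measurable with respect to the
$\sigma$-field $\Tt$ generated by its random numbers, the types of all the cells,
and the values of the inspected cells.

\begin{lem}\label{two}
Given $\Tt$, the variables $\theta_i$ of all the rows are independent. For a given
row, let $m$ be the number of its inspected cells, and let $O_i$ be the event that
at least two of them have type $i$. Then
\[
|\E[\varepsilon_i\mid\Tt]|\le1_{O_i},\qquad
\sum_{i\le B}\frac{\P(O_i)}{\pi_i}\le C\,\E m,
\]
where $C$ is absolute.
\end{lem}

\begin{proof}
The likelihood of the observed signs is a product over rows and types, which
gives the conditional independence. A single sign of type $i$ is fair whatever
the value of $\varepsilon_i$, which gives the first inequality.

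Each newly inspected cell has a type independent of the previous observations.
Hence
\[
\frac{\P(O_i)}{\pi_i}=\sum_{t\ge1}
\P(m>t,\ \text{exactly one of the first $t$ inspected cells has type $i$}).
\]
For $\pi_i^{-1/3}\le t<\pi_i^{-4/3}$ we bound the summand by $\P(m>t)$. These ranges
are disjoint for different $i$, so their total contribution is at most $\E m$.

For the other $t$ we use the bound $\P(m\ge1)\,t\pi_i(1-\pi_i)^{t-1}$. The sum of
$t\pi_i(1-\pi_i)^{t-1}$ over $t<\pi_i^{-1/3}$ is at most $\pi_i^{1/3}$. Its sum over
$t\ge\pi_i^{-4/3}$ is at most $\pi_i^{16/3}\E G^5\le120\,\pi_i^{1/3}$, where $G$ is
geometric with parameter $\pi_i$. Since $\sum_i\pi_i^{1/3}\le1$, the lemma follows.
\end{proof}

\begin{theorem}\label{endpoints}
{\rm(i)} Let $1<p\le2$. No algorithm satisfies $\E\widehat Y=Y_0$ on all of $\Cc_p^0$
and has both its cost and $\E|\widehat Y|^p$ bounded on $\Cc_p^0$.

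{\rm(ii)} $\sqrt n\,e_n(\Cc_2^0)\to\infty$ as $n\to\infty$.
\end{theorem}

\begin{proof}
(i) Suppose that there is such an algorithm, and use one row. By unbiasedness and
\eqref{row},
$\E[\widehat Y\varepsilon_i]=\E[Y_01_{\mathcal G}\varepsilon_i]\to d_i/4$ as
$J\to\infty$. The numbers $\pi_i^{-1/q}$ at least double at each step. Hence, by
H\"older's inequality and Lemma \ref{two},
\[
\sum_{i\le B}\pi_i^{-1/q}\,\E[\widehat Y\varepsilon_i]
\le\|\widehat Y\|_p\,\Big\|2\max_{i\le B}\pi_i^{-1/q}1_{O_i}\Big\|_q
\le2\,\|\widehat Y\|_p\,(C\,\E m)^{1/q}.
\]
Letting $J\to\infty$, we find that $\frac{c_0}4\sum_{i\le B}i^{-1}$ is bounded
independently of $B$. This is a contradiction.

(ii) Use $J$ rows, with $p=q=2$. Put $t_i=\epsilon(n\pi_i)^{-1/2}$, with $n$ so large
that $t_i\le1/2$ for $i\le B$. Let $\P'$ be the law with density
$\prod(1+t_i\varepsilon_i)$ with respect to $\P$, the product being over all rows
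and types. By Lemma \ref{two}, its density on $\Tt$ is
$\prod(1+t_i\E[\varepsilon_i\mid\Tt])$. We have $\E\varepsilon_i=0$, and
$-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. The relative entropy of $\P$ with respect to
$\P'$ on $\Tt$ is therefore at most
\[
\sum_{\rm rows}\ \sum_{i\le B}t_i^2\,\P(O_i)\le C\epsilon^2\,\frac{n+o(1)}n .
\]
By Pinsker's inequality, a small absolute $\epsilon$ makes the total variation
distance at most $1/2$.

By \eqref{row} and the law of large numbers, $Y_0$ tends in probability to
$\frac14\sum_id_i$ under $\P$, and to $\frac14\sum_i(1+t_i)d_i$ under $\P'$. The
event $\mathcal G$ has the same probability under both laws. The two-point
argument gives
\[
\liminf_{n\to\infty}\sqrt n\,e_n(\Cc_2^0)\ge\frac{\epsilon c_0}{16}\sum_{i\le B}\frac1i,
\]
and $B$ is arbitrary.
\end{proof}

\section{Optimal control}

Let the point process satisfy $\mathbf A_1$, and let $U$ be a finite set of
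actions. Let $r(t,x,u)$ and $l(t,u)$ be predictable, with $0\le r\le C_r$ and
$|l|\le C_l$, where $C_r>1$. Let $\xi$ be an $\mathcal F_T$-measurable terminal
cost. A predictable $U$-valued process $u$ determines, by a Girsanov change of
measure, a probability $\P_u$ under which $\mu$ has compensator
$r(t,x,u_t)\,\nu(dt,dx)$. The cost of $u$ is
\[
\mathcal J(u)=\E_u\Big[\int_0^Tl(t,u_t)\,dA_t+\xi\Big].
\]
Suppose that $\E[e^{\beta A_T}(1+|\xi|^p)]<\infty$, with $\beta$ larger than a
constant depending on $p$ and $C_r$. By \cite[Lemma 5.2 and Theorem 5.4]{C}, the
measures $\P_u$ are then well defined, and $\inf_u\mathcal J(u)$ is the initial
value of \eqref{bsde} with generator
\begin{equation}\label{ham}
f(t,\zeta)=\min_{u\in U}\Big(l(t,u)+\int_K\zeta(x)\,r(t,x,u)\,\phi_t(dx)\Big).
\end{equation}
The measurable minimizer required there exists because $U$ is finite.

\begin{theorem}
In this setting let $1<p<2$. There is $\beta_1=\beta_1(p,C_r,|U|)$ such that, if
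$\beta\ge\beta_1$ and $\E[e^{\beta A_T}(1+|\xi|^p)]<\infty$, then the algorithm of
Theorem \ref{main}, applied to \eqref{ham}, has cost at most $n$ and satisfies
\[
\big\|\widehat Y-\inf_u\mathcal J(u)\big\|_2
\le C\,\big(\E[e^{\beta A_T}(C_l^p+|\xi|^p)]\big)^{1/p}\;n^{-(1-1/p)} .
\]
The constant $C$ is absolute, and the order in $n$ cannot be improved.
\end{theorem}

\begin{proof}
For $\beta\ge1$, Assumption $\mathbf A_2$ follows from $\E e^{A_T}<\infty$, by
\cite[Lemma 4.3]{C}. Hypothesis \ref{hyp} holds with $E=\R^U$, $L=C_r\sqrt{|U|}$ and
\[
\psi(t,x,y,z)=\frac zL\,\big(r(t,x,u)\big)_{u\in U},\qquad
\bar f(t,x,y,z,e)=\min_{u\in U}\big(l(t,u)+Le_u\big).
\]
Moreover $|f^0|\le C_l$ and $\int_0^Te^{\beta A_t}dA_t\le e^{\beta A_T}$. Hence
$\Nn_{p,\beta}^p\le\E[e^{\beta A_T}(C_l^p+|\xi|^p)]$, and Theorem \ref{main} applies.
When $r=1$ and $l=0$ the optimal cost is $\E\xi$, so the example leading to
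\eqref{exact} proves the last statement.
\end{proof}

\end{document}
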